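\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\newcommand{\dx}{\,dx}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Omref}{\hat\Omega}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Lip}{Lip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Convergence of $W^{1,\infty}$-steepest descent to stationary shapes in two and three dimensions without bounds on the deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that steepest descent in the Lipschitz topology, applied to shape optimisation with a semilinear elliptic state equation, has stationary limit points without any assumption on the iterates. In two dimensions the limits are Borel sets. In three dimensions, for integrands that do not depend on the gradient of the state, they are relaxed shapes, and Borel sets under a sign condition on the data.
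\end{abstract}

\noindent\textbf{\textit{Keywords:}} PDE constrained shape optimisation, $W^{1,\infty}$-steepest descent, stationary shapes, $\gamma$-convergence, Cerami condition\\[2mm]
\noindent\textbf{\textit{MSC subject classification:}} 49Q10, 49J45, 35Q93, 31B15

\section{Introduction}
This article is concerned with the limit points of a descent method for the problem
\begin{equation}\label{prob}
\min \J(\Omega):=\int_\Omega j(x,u,\nabla u)\dx,\qquad -\Delta u+g(u)=f\text{ in }\Omega,\quad u=0\text{ on }\partial\Omega,
\end{equation}
where $\Omega$ varies among subsets of a hold-all domain $D\subset\R^d$, $d=2,3$. The method starts from a reference domain $\Omref$ and repeatedly moves the current shape along the steepest descent direction in $W^{1,\infty}_0(D,\R^d)$, with an Armijo step size. Its iterates are $\Omega^k=\Phi^k(\Omref)$, where $\Phi^k$ is bi-Lipschitz with a constant $L_k$ that may tend to infinity.

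Deckelnick, Herbert and Hinze \cite{DHH26} proved that $\|\J'(\Omega^k)\|\to0$. They also obtained a subsequence converging to a stationary shape if $d=2$ and if $(\Phi^k)$ is bounded in $W^{1,\infty}$, see \cite[Theorem 3.6]{DHH26}. This bound is a hypothesis on the output of the algorithm and is not known to follow from conditions on the data. Our purpose is to dispense with it and to treat $d=3$. We shall show that
\begin{itemize}
\item the iterates satisfy $\liminf_{k\to\infty}(1+\log L_k)\|\J'(\Omega^k)\|=0$, see Theorem \ref{thm:cerami};
\item for $d=2$ every subsequence of $(\Omega^k)$ has a further subsequence that converges, together with the states, adjoint states and costs, to a Borel set $\Omega^*$ with $\J'(\Omega^*)=0$, see Theorem \ref{thm:2d}, which contains \cite[Theorem 3.6]{DHH26};
\item for $d=3$ and $j=j(x,u)$ the state $u_k$ and the adjoint state $p_k$ obey
\begin{equation}\label{intro:key}
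\int_G|\nabla u_k||\nabla p_k|\dx\le C|G|^\alpha+C\bigl((1+\log L_k)\|\J'(\Omega^k)\|\bigr)^{1/4}
\end{equation}
for some $\alpha>0$ and all measurable $G\subset D$, see Theorem \ref{thm:key};
\item in the same situation a subsequence of $(\Omega^k)$ converges to a stationary relaxed shape. The limit is a stationary Borel set if $f>g(0)$ and $j_u(x,s)\ne0$ for $s>0$, see Theorem \ref{thm:3d}.
\end{itemize}

Besides \cite{DHH26}, the closest earlier work is \cite{DHH25}, where limits of discrete stationary shapes for the Poisson problem are shown to be stationary under uniform Lipschitz bounds on both the mappings and their inverses. Without such bounds there are two obstacles. The first is that the indicator functions $\chi_{\Omega^k}$ could oscillate. We exclude this, wherever it affects the cost, by a variant of Allard's strong constancy lemma \cite{All86}. The limit of the indicator functions need not be determined by the limit of the states, as is familiar from variational solutions of the Bernoulli problem \cite{KW23}. This is why we admit Borel sets, and we do not claim that the limit is open in general.

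The second and more serious obstacle arises for $d=3$, where the theorem of \v{S}ver\'ak \cite{Sve93} used in \cite{DHH26} has no counterpart. Thin filaments in the complement of $\Omega^k$ can produce the additional term of Cioranescu and Murat \cite{CM82} in the state equation. The gradients then concentrate, and one cannot pass to the limit in the quadratic terms of $\J'(\Omega^k)$. Heuristically, halving the radius $r$ of a filament changes its capacity only by a fraction of order $1/|\log r|$, so the condition $\|\J'(\Omega^k)\|\to0$ is too weak by one logarithm to detect filaments. The Armijo rule supplies this logarithm, in the form of a condition of Cerami type \cite{Cer78}, and \eqref{intro:key} shows that it suffices. To prove \eqref{intro:key} we test the shape derivative at each length scale with a monotone vector field, built from the barycentric transport problem studied by Gozlan and Juillet \cite{GJ20}. For background on capacity, $\gamma$-convergence and relaxation we refer to \cite{HP18,BD91}.

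\section{Preliminaries}
\subsection{Setting of the problem}
We work under the assumptions of \cite{DHH26}. Thus $D\subset\R^d$ is bounded, open and convex, $f\in H^1(D)$, $g\in C^2(\R)$ with $g'\ge0$, and $j=j(x,u,z)\in C^2(D\times\R\times\R^d)$ satisfies
\begin{equation}\label{growth}
\begin{aligned}
|j|+|j_x|+|j_{xx}|&\le\varphi_1+C(|u|^q+|z|^2),&
|j_u|+|j_{xu}|&\le\varphi_2+C(|u|^{q-1}+|z|^{2-\frac2q}),\\
|j_z|+|j_{xz}|&\le\varphi_3+C(|u|^{\frac q2}+|z|),&
|j_{uu}|&\le\varphi_4+C(|u|^{q-2}+|z|^{2-\frac4q})
\end{aligned}
\end{equation}
as well as $|j_{zz}|\le C$. Here $2\le q<\infty$ for $d=2$, $q=6$ for $d=3$, and $\varphi_1,\dots,\varphi_4$ lie in $L^1(D)$, $L^{\frac q{q-1}}(D)$, $L^2(D)$, $L^{\frac q{q-2}}(D)$ respectively. We put $j_0:=j(\cdot,0,0)\in C^2(D)\cap W^{1,1}(D)$.

Functions in $H^1_0(D)$ are extended by zero and identified with quasi-continuous Borel representatives. We write q.e.\ for ``up to a set of zero capacity''. For a Borel set $\Omega\subset D$ let
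\[
H^1_0(\Omega):=\{v\in H^1_0(D)\,|\,v=0\text{ q.e. in }D\setminus\Omega\},
\]
which is the usual space when $\Omega$ is open. The state $u\in H^1_0(\Omega)\cap L^\infty(D)$ and the adjoint state $p\in H^1_0(\Omega)$ are defined by
\begin{align}
\int_D\bigl(\nabla u\cdot\nabla\eta+g(u)\eta\bigr)\dx&=\int_Df\eta\dx,\label{state}\\
\int_D\bigl(\nabla p\cdot\nabla\eta+g'(u)p\eta\bigr)\dx&=\int_D\bigl(j_u\eta+j_z\cdot\nabla\eta\bigr)\dx\label{adj}
\end{align}
for all $\eta\in H^1_0(\Omega)$, where $j$ and its derivatives are evaluated at $(\cdot,u,\nabla u)$. They are unique because $g'\ge0$. For open sets they exist and satisfy
\begin{equation}\label{apriori}
\|u\|_{H^1}+\|u\|_{L^\infty}+\|p\|_{H^1}\le C
\end{equation}
uniformly in $\Omega$, see \cite[Lemma 2.1]{DHH26}. For the limit shapes below, existence will be part of the proof. We write the cost and the shape derivative \cite[(2.8)]{DHH26} in the form
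\begin{align}
\J(\Omega)&=\int_D(j-j_0)\dx+\int_\Omega j_0\dx,\label{cost}\\
\J'(\Omega)[V]&=\int_D(T:DV+b\cdot V)\dx+\int_\Omega\Div(j_0V)\dx,\qquad V\in W^{1,\infty}_0(D,\R^d),\label{der}
\end{align}
where
\begin{align*}
T&:=\bigl(j-j_0+(f-g(u))p-\nabla u\cdot\nabla p\bigr)I+\nabla u\otimes\nabla p+\nabla p\otimes\nabla u-\nabla u\otimes j_z,\\
b&:=j_x-\nabla j_0+p\nabla f.
\end{align*}
Note that $T$ and $b$ vanish a.e.\ outside $\Omega$. We use these formulae for all Borel sets and call $\Omega$ stationary if $\J'(\Omega)=0$. The norm $\|\J'(\Omega)\|$ is the supremum of $\J'(\Omega)[V]$ over all $V$ whose Jacobian has spectral norm $|DV|\le1$ a.e.

\subsection{Descent algorithm}
Fix $\gamma\in(0,1)$ and a nonempty open set $\Omref\Subset D$ with Lipschitz boundary.

\begin{alg}[{\cite[Algorithm 2.1]{DHH26}}]\label{alg}
Put $\Phi^0:=\id$ and $\Omega^0:=\Omref$. For $k=0,1,\dots$, as long as $\J'(\Omega^k)\ne0$:
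\begin{enumerate}
\item Take $V^k\in W^{1,\infty}_0(D,\R^d)$ with $|DV^k|\le1$ a.e.\ and $\J'(\Omega^k)[V^k]=-\|\J'(\Omega^k)\|$.
\item Let $t_k$ be the largest $t\in\{\frac12,\frac14,\dots\}$ with $\J((\id+tV^k)(\Omega^k))\le\J(\Omega^k)-\gamma t\|\J'(\Omega^k)\|$.
\item Put $\Phi^{k+1}:=(\id+t_kV^k)\circ\Phi^k$ and $\Omega^{k+1}:=\Phi^{k+1}(\Omref)$.
\end{enumerate}
\end{alg}

If the algorithm terminates it has found a stationary open set, so we assume that it does not. We shall use the following facts.

\begin{thm}[{\cite[Lemmas 2.2 and 3.1, Theorem 3.2]{DHH26}}]\label{thm:DHH}
Algorithm \ref{alg} is well defined, each $\Phi^k$ is a bi-Lipschitz bijection of $\bar D$ with $\Phi^k=\id$ on $\partial D$, and $\|\J'(\Omega^k)\|\to0$.
\end{thm}

We write $u_k,p_k,T_k,b_k$ for the quantities belonging to $\Omega^k$ and set
\[
\epsilon_k:=\|\J'(\Omega^k)\|,\qquad L_k:=\max\{\Lip\Phi^k,\Lip(\Phi^k)^{-1}\}.
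\]
Subsequences are not relabelled.

\section{Convergence of the descent algorithm}
We first sharpen Theorem \ref{thm:DHH} along a subsequence and then treat the cases $d=2$ and $d=3$ in turn.

\subsection{Global convergence}

\begin{thm}\label{thm:cerami}
Let $s_k:=1+2\sum_{i<k}t_i$. Then $1+\log L_k\le s_k$ and $\liminf_{k\to\infty}s_k\epsilon_k=0$. In particular, there is a subsequence along which
\begin{equation}\label{cerami}
(1+\log L_k)\|\J'(\Omega^k)\|\to0.
\end{equation}
\end{thm}
\begin{proof}
Since $D$ is convex, $V^i$ is $1$-Lipschitz. Hence $\id+t_iV^i$ and its inverse have Lipschitz constants at most $(1-t_i)^{-1}\le e^{2t_i}$, which gives the first claim. By \eqref{growth} and \eqref{apriori} the costs $\J(\Omega^k)$ are bounded below, so the Armijo rule yields $\sum_kt_k\epsilon_k<\infty$. If $(s_k)$ is bounded, then $s_k\epsilon_k\to0$ by Theorem \ref{thm:DHH}. Otherwise
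\[
\sum_k\frac{2t_k}{s_k}\ge\sum_k\log\frac{s_{k+1}}{s_k}=\infty,\qquad\text{while}\qquad\sum_k\frac{t_k}{s_k}\,s_k\epsilon_k<\infty,
\]
and therefore $\liminf s_k\epsilon_k=0$.
\end{proof}

Such a subsequence can be identified during the computation: take the indices at which $s_k\epsilon_k$ attains a new minimum.

\subsection{Convergence to a stationary shape in two dimensions}
For $F\in H^{-1}(D)$ let $R_\Omega F\in H^1_0(\Omega)$ be defined by $\int_D\nabla R_\Omega F\cdot\nabla\eta\dx=\langle F,\eta\rangle$ for all $\eta\in H^1_0(\Omega)$. These operators are bounded uniformly in $\Omega$. The sets $\Omega^k$ are said to $\gamma$-converge to $\Omega$ if $R_{\Omega^k}F\to R_\Omega F$ in $H^1_0(D)$ for every $F$. The Hausdorff complementary distance $\rho^c_H$ of two open subsets of $D$ is the Hausdorff distance of their complements in $\bar D$. It makes the open subsets of $D$, including $\emptyset$, a compact metric space \cite[Chapter 2]{HP18}.

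\begin{thm}[\v{S}ver\'ak \cite{Sve93}]\label{thm:sverak}
Let $d=2$ and let $\Omega^k,\Omega\subset D$ be open with $\rho^c_H(\Omega^k,\Omega)\to0$. If the number of components of $\bar D\setminus\Omega^k$ is bounded, then $\Omega^k$ $\gamma$-converges to $\Omega$.
\end{thm}

The next two lemmas hold for $d=2$ and $d=3$. The first is the constancy argument mentioned in the introduction. We prove it by Lipschitz truncation, in the spirit of \cite{CDM11}.

\begin{lemma}\label{lem:const}
Suppose that along a subsequence $T_k\to T$ and $b_k\to b$ in $L^1(D)$, and $\chi_{\Omega^k}\rightharpoonup\theta$ weakly$^*$ in $L^\infty(D)$. Let $E:=\{\theta=1\}$. Then $j_0\chi_{\Omega^k}\to j_0\chi_E$ in $L^1(D)$ and
\begin{equation}\label{limitder}
\int_D(T:DV+b\cdot V)\dx+\int_E\Div(j_0V)\dx=0\qquad\text{for all }V\in W^{1,\infty}_0(D,\R^d).
\end{equation}
\end{lemma}
\begin{proof}
Put $h_k:=j_0(\chi_{\Omega^k}-\theta)$. Let $(V_k)$ be bounded in $W^{1,\infty}_0(D,\R^d)$ with $V_k\to0$ uniformly. Then $DV_k\rightharpoonup0$ weakly$^*$, and $\J'(\Omega^k)[V_k]\to0$ because $\epsilon_k\to0$. From \eqref{der} we obtain
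\begin{equation}\label{hk}
\int_Dh_k\Div V_k\dx\to0.
\end{equation}
Fix $\zeta\in C_c^\infty(D)$ and let $\psi_k$ be the Newtonian potential with $\Delta\psi_k=\zeta h_k$. Since $\zeta h_k\rightharpoonup0$ weakly$^*$ in $L^\infty$, the Calder\'on--Zygmund estimate gives $\psi_k\rightharpoonup0$ in $W^{2,4}(D)$, so that $\nabla\psi_k\to0$ uniformly in $D$. Thus $W_k:=\zeta\nabla\psi_k$ is bounded in $H^1(\R^d,\R^d)$, and both $W_k$ and $\Div W_k-\zeta^2h_k$ tend to zero uniformly.

For $\lambda\ge1$ let $G_k$ be the set where the maximal function of $|DW_k|$ exceeds $\lambda$. Then $|G_k|\le C\lambda^{-2}$, and $W_k$ is $C\lambda$-Lipschitz outside $G_k$, see \cite[Section 6.6]{EG92}. Extend each component from $\R^d\setminus G_k$ to $\R^d$ without increasing its Lipschitz constant or its supremum norm. Multiply the result by a fixed function in $C_c^\infty(D)$ that equals $1$ on the support of $\zeta$. We obtain fields $V_k$ with $V_k=W_k$ outside $G_k$, $|DV_k|\le C\lambda$ and $V_k\to0$ uniformly. As the $h_k$ are uniformly bounded on compact subsets of $D$, \eqref{hk} implies
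\[
\limsup_{k\to\infty}\int_D\zeta^2h_k^2\dx=\limsup_{k\to\infty}\int_Dh_k\Div(W_k-V_k)\dx\le C\sup_k\int_{G_k}(|DW_k|+\lambda)\dx\le\frac C\lambda.
\]
Letting $\lambda\to\infty$ and varying $\zeta$, we find that $\chi_{\Omega^k}\to\theta$ in measure on $\{j_0\ne0\}$. Hence $\theta=\chi_E$ a.e.\ on this set, and $j_0\chi_{\Omega^k}\to j_0\chi_E$ in $L^1(D)$. Since $\Div(j_0V)=0$ a.e.\ on $\{j_0=0\}$, passing to the limit in \eqref{der} gives \eqref{limitder}.
\end{proof}

The second lemma lets a single set carry both the limit of the Sobolev spaces and the limit of the indicator functions.

\begin{lemma}\label{lem:null}
For Borel sets $A\subset E\subset D$ there is a Borel set $\Omega^*$ with $A\subset\Omega^*\subset E$, $|E\setminus\Omega^*|=0$ and $H^1_0(\Omega^*)=H^1_0(A)$.
\end{lemma}
\begin{proof}
Let $K:=D\setminus A$ and $K_\tau:=\{x'\in\R^{d-1}\,|\,(\tau,x')\in K\}$. The set $\{(\tau,\chi_{K_\tau})\,|\,\tau\in\R\}$ is separable in $\R\times L^1(\R^{d-1})$. Let $\tau_1,\tau_2,\dots$ correspond to a dense subset of it. Denote by $N$ the set of points of $K$ that lie on one of the hyperplanes $\{x_1=\tau_i\}$ or are not density points of $K$. Then $|N|=0$, and we put $\Omega^*:=E\setminus N$.

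Let $v\in H^1_0(\Omega^*)$, so that $v=0$ q.e.\ on $N$. Sets of zero capacity are $\mathcal H^{d-1}$-null, and hence $\int_{K_\tau}\min\{|v(\tau,x')|,1\}\,dx'=0$ for $\tau=\tau_i$. The trace $v(\tau,\cdot)$ depends continuously on $\tau$ in $L^1(\R^{d-1})$, so this identity holds for all $\tau$. Thus $v=0$ a.e.\ in $K$. Quasi-every point is a Lebesgue point of $v$ \cite[Section 4.8]{EG92}, and so $v=0$ q.e.\ on the density points of $K$. The other points of $K$ lie in $N$. Therefore $v\in H^1_0(A)$. The opposite inclusion follows from $A\subset\Omega^*$.
\end{proof}

We can now state the result in the plane.

\begin{thm}\label{thm:2d}
Let $d=2$. Every subsequence of the iterates of Algorithm \ref{alg} has a further subsequence for which there are an open set $\Omega$, possibly empty, and a Borel set $\Omega^*$ with $\Omega\subset\Omega^*\subset D$ and $H^1_0(\Omega^*)=H^1_0(\Omega)$ such that
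\begin{enumerate}
\item[a)] $\rho^c_H(\Omega^k,\Omega)\to0$, $\Omega^k$ $\gamma$-converges to $\Omega^*$, and $j_0\chi_{\Omega^k}\to j_0\chi_{\Omega^*}$ in $L^1(D)$;
\item[b)] $u_k$ and $p_k$ converge in $H^1_0(D)$ to the state and the adjoint state of $\Omega^*$;
\item[c)] $\J(\Omega^k)\to\J(\Omega^*)$ and $\J'(\Omega^*)=0$.
\end{enumerate}
One can take $\Omega^*=\Omega$ if $j_0=0$, or if $(\Phi^k)$ is bounded in $C^{0,s}(\bar D,\R^2)$ for some $s\in(\frac12,1]$.
\end{thm}
\begin{proof}
Choose a subsequence with $\rho^c_H(\Omega^k,\Omega)\to0$ and $\chi_{\Omega^k}\rightharpoonup\theta$ weakly$^*$, and such that $u_k\to u$, $p_k\to p$ weakly in $H^1_0(D)$ and strongly in $L^2(D)$. The sets $\bar D\setminus\Omega^k$ are homeomorphic to $\bar D\setminus\Omref$, which has finitely many components, so Theorem \ref{thm:sverak} applies. By \eqref{apriori} we have $g(u_k)\to g(u)$ and $g'(u_k)p_k\to g'(u)p$ in $L^2(D)$. Hence
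\[
u_k=R_{\Omega^k}(f-g(u_k))\to R_\Omega(f-g(u))=u\quad\text{in }H^1_0(D).
\]
By \eqref{growth} and the continuity of superposition operators, the functions $j,j_x,j_u,j_z$ evaluated at $(\cdot,u_k,\nabla u_k)$ converge in $L^1$, $L^1$, $L^{\frac q{q-1}}$, $L^2$ respectively. The right hand side of \eqref{adj} therefore converges in $H^{-1}(D)$. As before it follows that $p_k\to p$ in $H^1_0(D)$ and that $p$ is the adjoint state of $\Omega$. Consequently $T_k\to T$ and $b_k\to b$ in $L^1(D)$, with $T,b$ formed from $u,p$.

Every compact subset of $\Omega$ lies in $\Omega^k$ for large $k$, so we may choose a Borel representative of $\theta$ with $\Omega\subset E:=\{\theta=1\}$. Let $\Omega^*$ be given by Lemma \ref{lem:null} with $A=\Omega$. Then a)--c) follow from Lemma \ref{lem:const}, \eqref{cost} and \eqref{der}.

If $j_0=0$, these statements remain true with $\Omega$ in place of $\Omega^*$. Under the H\"older bound we may assume that $\Phi^k\to\Phi$ uniformly with $\Phi\in C^{0,s}$. The compact set $\Phi(\partial\Omref)$ has Hausdorff dimension at most $1/s<2$. Let $x\in D\setminus(\Omega\cup\Phi(\partial\Omref))$. For large $k$, a fixed small disc around $x$ avoids $\partial\Omega^k=\Phi^k(\partial\Omref)$ and meets $\bar D\setminus\Omega^k$, and so it is disjoint from $\Omega^k$. Thus $\theta=\chi_\Omega$ a.e., and we may take $\Omega^*=E=\Omega$.
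\end{proof}

If $j_0\ne0$ a.e., then a) says that $\chi_{\Omega^k}\to\chi_{\Omega^*}$ in $L^1(D)$. The condition $\epsilon_k\to0$ alone does not make the Hausdorff limit stationary. For $j\equiv-1$ one has $\|\J'(\Omega)\|\le2|D\setminus\Omega|$. Remove from the unit disc $D$ a boundary layer and $k$ equally spaced radial slits reaching $\partial B_{1/2}(0)$, with total area tending to zero. The derivatives tend to zero, but the Hausdorff limit $B_{1/2}(0)$ is not stationary. We do not know whether Algorithm \ref{alg} can generate sequences of this kind.

\subsection{An estimate for almost stationary shapes in three dimensions}
For the rest of the paper we assume in addition that
\begin{equation}\label{ass3}
d=3\qquad\text{and}\qquad j=j(x,u)\in C^2(\bar D\times\R).
\end{equation}
In this subsection $\Omega=\Phi(\Omref)$, where $\Phi$ is any $L$-bi-Lipschitz bijection of $\bar D$ with $\Phi=\id$ on $\partial D$. Extended by the identity, $\Phi$ is $L$-bi-Lipschitz on $\R^3$. We put
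\[
\Lambda:=1+\log L,\qquad\epsilon:=\|\J'(\Omega)\|.
\]
The positive constants $c,C$ depend only on $D,\Omref,f,g,j$, and in particular not on $L$. Suprema of Sobolev functions are essential suprema.

We begin with some potential theory. Let $\Gamma(x):=(4\pi|x|)^{-1}$, let $u,p$ be the state and adjoint state of $\Omega$, and let $v=\alpha_1u+\alpha_2p$ with $|\alpha_1|,|\alpha_2|\le1$. By \eqref{apriori}, \eqref{ass3} and the embedding $H^1\subset L^6$ we have $-\Delta v=F$ in $\Omega$ with $\|F\|_{L^6}\le C$. We extend $F$ by zero. H\"older's inequality gives
\begin{equation}\label{Fpot}
\int_B\frac{|F(y)|}{|x-y|}\,dy\le Cr^{3/2}\qquad\text{for all }x\in\R^3\text{ and all balls }B\text{ of radius }r.
\end{equation}
Test the equation with $\phi\min\{nv^\pm,1\}$, where $0\le\phi\in C_c^\infty(\R^3)$, and let $n\to\infty$. This shows that $\lambda^\pm:=\Delta v^\pm+|F|$ are nonnegative measures on $\R^3$. They are supported in $\bar D$, have mass $\|F\|_{L^1}$ and satisfy
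\begin{equation}\label{riesz}
v^\pm+\Gamma*\lambda^\pm=\Gamma*|F|\qquad\text{a.e. in }\R^3.
\end{equation}
Thus $\nu_v:=\Delta v=\lambda^+-\lambda^-$ is a signed measure on $\R^3$ with $v=-\Gamma*\nu_v$, whose positive and negative parts obey $\nu_v^\pm\le\lambda^\pm$. Since potentials are lower semicontinuous, \eqref{riesz} gives
\begin{equation}\label{pot}
\|v\|_{L^\infty}+|\nu_v|(\R^3)+\sup_{x\in\R^3}\int\frac{d|\nu_v|(y)}{|x-y|}\le C.
\end{equation}
The difference between $\Gamma$ and its mean over balls of radius $R$ lies between $\frac14\Gamma\chi_{B_{R/2}(0)}$ and $\Gamma\chi_{B_R(0)}$. Subtracting from \eqref{riesz} its mean over $B_R(x)$, we therefore obtain for a.e.\ $x$
\begin{equation}\label{mean}
v^\pm(x)+\frac1{16\pi}\int_{B_{R/2}(x)}\frac{d\nu_v^\pm(y)}{|x-y|}\le\frac1{|B_R|}\int_{B_R(x)}v^\pm\,dy+CR^{3/2}.
\end{equation}
Using lower semicontinuity again, we deduce for every $x$ that
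\begin{equation}\label{locpot}
\int_{B_r(x)}\frac{d\nu_v^\pm(y)}{|x-y|}\le C\sup_{B_{2r}(x)}v^\pm+Cr^{3/2}.
\end{equation}

Let $\beta:=\log(4/3)/\log64$. We call a measure $m\ge0$ \emph{negligible} on a ball $B$ of radius $r$ if
\[
\int_B\frac{dm(y)}{|x-y|}\le Cr^\beta\qquad\text{for all }x\in B.
\]
Finally, let $\nu:=|\nu_u|\wedge|\nu_p|$ be the largest measure below $|\nu_u|$ and $|\nu_p|$. The first lemma says that on a small ball, up to negligible errors, $\nu_u$ and $\nu_p$ each have a sign and their variations are ordered.

\begin{lemma}\label{lem:sign}
Let $B$ be a ball and let $v$ be as above.
\begin{enumerate}
\item[a)] One of $\nu_v^+$, $\nu_v^-$ is negligible on $B$. If $B\not\subset D$, then both are.
\item[b)] One of $|\nu_u|-\nu$, $|\nu_p|-\nu$ is negligible on $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{pot} it suffices to consider radii at most $1$. Fix $x_0$ and let $M^\pm(r):=\sup_{B_r(x_0)}v^\pm$. Suppose that $v^+$ vanishes on at least half of $B_r(x_0)$, where $r\le1$. Since $\frac12(\frac87)^3<\frac34$, \eqref{mean} with $R=\frac78r$ gives $M^+(r/8)\le\frac34M^+(r)+C_1r$. The increasing functions $N^\pm(r):=M^\pm(r)+2C_1r$ then satisfy $N^+(r/8)\le\frac34N^+(r)$. The same holds for $v^-$. At every radius one of $v^\pm$ vanishes on at least half of the ball, so one of them does so for at least $n/2$ of the radii $1,8^{-1},\dots,8^{1-n}$. It follows that
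\[
\min\{M^+(r),M^-(r)\}\le Cr^\beta\qquad\text{for all }r>0.
\]
If $x_0\notin D$, then by convexity $v$ vanishes on half of every ball around $x_0$, and both $M^\pm(r)$ obey this bound.

Now let $B=B_r(x_0)$. For $x\in B$ we have $B\subset B_{2r}(x)$ and $B_{4r}(x)\subset B_{5r}(x_0)$, so the first claim in a) follows from \eqref{locpot}. For the second, use $B_{5r}(x_0)\subset B_{6r}(x_1)$ with $x_1\in B\setminus D$.

Assertion b) is unaffected by replacing $u$ with $-u$ or $p$ with $-p$, or by exchanging them. Applying a) to $u$, $p$ and $p-u$, we may thus assume that $\nu_u^-$, $\nu_p^-$ and $(\nu_p-\nu_u)^-$ are negligible on $B$. Then so is
\[
|\nu_u|-\nu=(|\nu_u|-|\nu_p|)^+\le2\nu_u^-+(\nu_p-\nu_u)^-.\qedhere
\]
\end{proof}

The next lemma is a boundary decay estimate of Wiener type. It is the only place where $L$ enters, and the point is that it enters logarithmically.

\begin{lemma}\label{lem:wiener}
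For all $x\in\R^3$ and $0<r\le1$ we have $\displaystyle\int_{B_r(x)}\frac{d|\nu_v|(y)}{|x-y|}\le Cr^{c/\Lambda}$.
\end{lemma}
\begin{proof}
Let $x_0\notin\Omega$, $\hat x:=\Phi^{-1}(x_0)$ and $M(\rho):=\sup_{B_\rho(x_0)}|v|$. As $\Omref$ is a Lipschitz domain, there are $\kappa,\tau_0\in(0,1)$, depending only on $\Omref$, and a unit vector $e$ such that $B_{\kappa\tau}(\hat x+\tau e)\cap\Omref=\emptyset$ for $0<\tau\le\tau_0$.

Let $\rho\le\tau_0/L$, $n:=\lceil L^2/\kappa\rceil$ and $a:=\rho/(4n)$. Since $|\Phi(\hat x+\tau_0e)-x_0|\ge\rho$, there are $\tau_i\in(0,\tau_0]$ such that the points $y_i:=\Phi(\hat x+\tau_ie)$ satisfy
\[
|y_i-x_0|=\frac\rho4+ia,\qquad i=1,\dots,n.
\]
Here $\tau_i\ge\rho/(4L)$, so that $\kappa\tau_i/L\ge a$ and hence $B_a(y_i)\subset B_\rho(x_0)\setminus\Omega$. The function
\[
P(x):=\frac1n\sum_{i=1}^n\frac1{|B_a|}\int_{B_a(y_i)}\frac{dy}{|x-y|}
\]
is of class $C^1$ and harmonic in $\Omega$. It is at least $1/(2\rho)$ in $B_\rho(x_0)$ and at most $1/(3\rho)$ on $\partial B_{4\rho}(x_0)$. Using $|x-y_i|\ge\bigl||x-x_0|-\frac\rho4-ia\bigr|$ we also find
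\[
P(x)\le\frac Cn\sum_{i=1}^n\frac1{a+|x-y_i|}\le C\,\frac{1+\log n}{na}\le\frac{C_0\Lambda}\rho
\]
with some $C_0\ge1$. Hence $h:=(\rho P-\frac13)/(C_0\Lambda)$ satisfies $h\le1$ everywhere, $h\le0$ on $\partial B_{4\rho}(x_0)$, and $h\ge\vartheta:=1/(6C_0\Lambda)$ in $B_\rho(x_0)$. The weak maximum principle in $\Omega\cap B_{4\rho}(x_0)$ gives
\[
|v|\le M(4\rho)(1-h)+\Gamma*(|F|\chi_{B_{4\rho}(x_0)}),
\]
and so $M(\rho)\le(1-\vartheta)M(4\rho)+C_2\rho$ by \eqref{Fpot}. Since $\vartheta\le\frac12$, the function $N(\rho):=M(\rho)+C_2\rho$ satisfies $N(\rho)\le(1-\vartheta)N(4\rho)$. Iterating and using $L^{1/\Lambda}\le\exp(1)$, we arrive at
\[
M(\rho)\le C(L\rho/\tau_0)^{c/\Lambda}\le C\rho^{c/\Lambda},
\]
where $c\le1$. For $\rho>\tau_0/L$ this holds by \eqref{pot}.

If $B_r(x)$ contains a point $x_0\notin\Omega$, then $B_{2r}(x)\subset B_{3r}(x_0)$ and the claim follows from \eqref{locpot}. Otherwise $|\nu_v|=|F|\,dy$ in $B_r(x)$, and we use \eqref{Fpot}.
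\end{proof}

For a Lipschitz field $V:\R^3\to\R^3$ define
\[
k_V(x,y):=\frac{(V(x)-V(y))\cdot(x-y)}{|x-y|^3}.
\]
Then $|k_V|\le\Lip V/|x-y|$, and $k_V\ge0$ means that $V$ is monotone. The following stress tensor identity is standard for Coulomb interactions, see e.g.\ \cite{Ser20}.

\begin{lemma}\label{lem:stress}
Let $m_1,m_2$ be signed measures with compact support such that $\Gamma*|m_i|$ is bounded, and let $U_i:=\Gamma*m_i$. Then
\[
\int_{\R^3}(\Div V\,I-DV-DV^{\mathsf T})\nabla U_1\cdot\nabla U_2\dx=\frac1{4\pi}\iint k_V\,dm_1\,dm_2.
\]
\end{lemma}
\begin{proof}
For smooth densities, the tensor $\nabla U_1\otimes\nabla U_2+\nabla U_2\otimes\nabla U_1-\nabla U_1\cdot\nabla U_2\,I$ decays like $|x|^{-4}$ and has divergence $-m_1\nabla U_2-m_2\nabla U_1$. Integrating by parts and inserting $\nabla\Gamma(x)=-x/(4\pi|x|^3)$ gives the identity. In general we convolve $m_i$ with a radial mollifier. The left hand side converges because $\nabla U_i\in L^2(\R^3)$. On the right, the mollified kernel converges to $k_V$ off the diagonal, which is $|m_1|\otimes|m_2|$-null. It is bounded by $\Lip V/|x-y|$ because $\Gamma$ is superharmonic, so dominated convergence applies.
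\end{proof}

We now construct the test fields. Step 1 of the proof is a finite instance of the transport problem in \cite{GJ20}. The factor $\sqrt n$ is the same as in the covering of planar sets by Lipschitz strips \cite{ACP05}, but here it is essential that the field be monotone.

\begin{lemma}\label{lem:field}
Let $Q_1,\dots,Q_n\subset\R^3$ be cubes of side $\rho$. There is a monotone field $W:\R^3\to\R^3$ with $\Lip W\le3$ and $|W|\le C\sqrt n\rho$ such that
\[
\iint_{Q_i\times Q_i}k_W\,dm\,dm\ge c\,\frac{m(Q_i)^2}\rho,\qquad i=1,\dots,n,
\]
for every measure $m\ge0$ with bounded potential $\Gamma*m$.
\end{lemma}
\begin{proof}
\emph{Step 1: a planar field.} Let $z_1,\dots,z_n\in\R^2$ be arbitrary points. Choose a set $X\subset\R^2$ of $2n$ points with mutual distances at least $2\rho$ and norms at most $C\sqrt n\rho$. Let $\Pi$ be the polytope of matrices $(\pi_{i\xi})$, $1\le i\le n$, $\xi\in X$, with
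\[
\pi_{i\xi}\ge0,\qquad\sum_\xi\pi_{i\xi}=1,\qquad\sum_i\pi_{i\xi}=\frac12.
\]
Let $\pi\in\Pi$ minimise $\sum_i|z_i-\bar\xi_i|^2$, where $\bar\xi_i:=\sum_\xi\pi_{i\xi}\xi$, and put $y_i:=z_i-\bar\xi_i$. By the first order optimality condition, $\pi$ maximises the linear function $\pi'\mapsto\sum_{i,\xi}\pi'_{i\xi}\,y_i\cdot\xi$ on $\Pi$. Linear programming duality provides numbers $\phi_i,\psi_\xi$ with $y_i\cdot\xi\le\phi_i+\psi_\xi$, with equality if $\pi_{i\xi}>0$. Hence the convex function $\Psi(y):=\max_{\xi\in X}(y\cdot\xi-\psi_\xi)$ satisfies $\xi\in\partial\Psi(y_i)$ whenever $\pi_{i\xi}>0$. Each row of $\pi$ has at least two positive entries. The convex set $\partial\Psi(y_i)$ therefore contains $\bar\xi_i$ and $\bar\xi_i+\rho a_i$ for some unit vector $a_i$.

Let $w:=\id-(\id+\partial\Psi)^{-1}$ be the Yosida approximation of $\partial\Psi$. It is monotone and $1$-Lipschitz, takes values in the convex hull of $X$, and satisfies $w(y+\xi)=\xi$ for $\xi\in\partial\Psi(y)$. In particular,
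\begin{equation}\label{stretch}
w(z_i+\rho a_i)-w(z_i)=\rho a_i.
\end{equation}

\emph{Step 2: averaging.} For $h\perp a_i$ with $|h|\le\rho/4$, \eqref{stretch} implies that
\[
a_i\cdot\bigl(w(z_i+h+\rho a_i)-w(z_i+h)\bigr)\ge\frac\rho2.
\]
The symmetric part of $Dw$ is positive semidefinite, so integration over $h$ shows that
\[
S_i:=\frac1{16\pi\rho^2}\int_{B_{2\rho}(z_i)}\frac{Dw+Dw^{\mathsf T}}2\,dz\qquad\text{satisfies}\qquad S_i\ge0,\quad S_ia_i\cdot a_i\ge c_0:=\frac1{64\pi}.
\]
Thus $S_i\ge c_0\,\tilde a_i\otimes\tilde a_i$ for a unit eigenvector $\tilde a_i$. Let $\tilde w(z)$ be the mean of $w$ over $B_{4\rho}(z)$. This field is again monotone, $1$-Lipschitz and bounded by $C\sqrt n\rho$. On $B_{2\rho}(z_i)$ the symmetric part of $D\tilde w$ is at least $S_i$, whence
\[
(\tilde w(z)-\tilde w(z'))\cdot(z-z')\ge c_0\bigl(\tilde a_i\cdot(z-z')\bigr)^2\qquad\text{for }z,z'\in B_{2\rho}(z_i).
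\]

\emph{Step 3: three projections.} Let $P_1,P_2,P_3$ be the orthogonal projections onto the coordinate planes and let $x_i$ be the centre of $Q_i$. Apply Steps 1 and 2 in the plane $P_l\R^3$ to the points $P_lx_i$. This gives fields $\tilde w_l$ and unit vectors $\tilde a_{il}\in P_l\R^3$. The field $W(x):=\sum_l\tilde w_l(P_lx)$ is monotone and has the stated bounds. The matrix $\sum_l\tilde a_{il}\otimes\tilde a_{il}$ has trace $3$. Its eigenvalues are at most $2$, because $\sum_l(\tilde a_{il}\cdot z)^2\le\sum_l|P_lz|^2=2|z|^2$. Two of them are therefore at least $\frac12$. If $e$ is a unit eigenvector for the remaining one, then
\[
k_W\ge\frac{c_0}2\,k_Y\quad\text{on }Q_i\times Q_i,\qquad\text{where }Y(x):=x-(e\cdot x)e.
\]
Let $U$ be the potential of the restriction of $m$ to $Q_i$. Since $\Div Y\,I-2DY=2e\otimes e$, Lemma \ref{lem:stress} yields
\[
\iint_{Q_i\times Q_i}k_Y\,dm\,dm=8\pi\int_{\R^3}(e\cdot\nabla U)^2\dx.
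\]
For $x\in B_\rho(x_i+5\rho e)$ and $y\in Q_i$ we have $e\cdot(x-y)\ge3\rho$ and $|x-y|\le7\rho$. Hence $|e\cdot\nabla U|\ge c\,m(Q_i)\rho^{-2}$ on this ball, and the lemma follows.
\end{proof}

With these fields the shape derivative controls the energy of $\nu$ at any single scale.

\begin{lemma}\label{lem:scale}
Let $\mathcal Q_\rho$ be the partition of $\R^3$ into half-open cubes of a grid of side $\rho\le1$. Then
\[
\frac1\rho\sum_{Q\in\mathcal Q_\rho}\nu(Q)^2\le C\bigl(\epsilon+\rho^{\beta/8}\bigr).
\]
\end{lemma}
\begin{proof}
Put $r:=\rho^{1/8}$. By \eqref{pot} the left hand side is bounded, so we may assume that $4\rho\le r$. The cubes with $\nu(Q)\le\rho^{3/2}$ contribute at most $C\rho^{1/2}$. Let $Q_1,\dots,Q_n$ be the other cubes. Then $n\le C\rho^{-3/2}$, so that the field $W$ of Lemma \ref{lem:field} satisfies $|W|\le C\rho^{1/4}=Cr^2$.

Choose balls $B^l=B_r(x_l)$ of bounded overlap and a smooth partition of unity $(\zeta_l)$ on $\R^3$ with $\zeta_l\ge0$, $\operatorname{supp}\zeta_l\subset B_{r/2}(x_l)$ and $|\nabla\zeta_l|\le C/r$. If $B^l\subset D$, Lemma \ref{lem:sign} provides signs $\sigma,\sigma'$ such that $m_l:=(\sigma\nu_u)^-$ and $m_l':=(\sigma'\nu_p)^-$ are negligible on $B^l$, and we set $\sigma_l:=\sigma\sigma'$. If $B^l\not\subset D$, we set $\sigma_l:=0$, $m_l:=|\nu_u|$ and $m_l':=0$, which are again negligible. In both cases
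\begin{equation}\label{tensor}
\sigma_l\,\nu_u\otimes\nu_p\ge\nu\otimes\nu-2m_l\otimes|\nu_p|-2|\nu_u|\otimes m_l'.
\end{equation}
Define $\zeta:=\sum_l\sigma_l\zeta_l$ and $V:=\zeta W$. Then $V$ has compact support in $D$ and $|DV|\le C$. We have
\[
|k_V(x,y)-\zeta(x)k_W(x,y)|\le\frac{Cr}{|x-y|},\qquad\text{and}\qquad k_W(x,y)\le\frac{Cr}{|x-y|}\quad\text{if }|x-y|\ge\frac r2.
\]
We use these bounds together with \eqref{pot}, then \eqref{tensor} together with $0\le k_W\le3/|x-y|$, and finally Lemma \ref{lem:field}. This gives
\begin{align}
\iint k_V\,d\nu_u\,d\nu_p&\ge\sum_l\sigma_l\iint_{B^l\times B^l}\zeta_l(x)k_W(x,y)\,d\nu_u(x)\,d\nu_p(y)-Cr\nonumber\\
&\ge\sum_l\iint_{B^l\times B^l}\zeta_l(x)k_W\,d\nu\,d\nu-Cr^\beta\sum_l(|\nu_u|+|\nu_p|)(B^l)-Cr\nonumber\\
&\ge\sum_{i=1}^n\iint_{Q_i\times Q_i}k_W\,d\nu\,d\nu-Cr^\beta\ \ge\ \frac c\rho\sum_{i=1}^n\nu(Q_i)^2-Cr^\beta.\label{lower}
\end{align}
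In the third inequality we used that every cube meeting $\operatorname{supp}\zeta_l$ lies in $B^l$.

On the other hand, \eqref{der} and Lemma \ref{lem:stress} show that
\[
\frac1{4\pi}\iint k_V\,d\nu_u\,d\nu_p=-\J'(\Omega)[V]+\int_\Omega\Bigl(\bigl(j+(f-g(u))p\bigr)\Div V+(j_x+p\nabla f)\cdot V\Bigr)\dx.
\]
By \eqref{apriori} and \eqref{ass3} the right hand side is at most $C(\epsilon+\|\Div V\|_{L^2(D)}+r^2)$. Monotonicity gives $0\le\Div W\le9$, so the divergence theorem yields
\[
\int_D(\Div W)^2\dx\le9\int_D\Div W\dx\le C\|W\|_{L^\infty}\le Cr^2.
\]
Since $|\nabla\zeta\cdot W|\le Cr$, we obtain $\|\Div V\|_{L^2(D)}\le Cr$. Comparison with \eqref{lower} completes the proof.
\end{proof}

It remains to sum over the scales. By Lemma \ref{lem:wiener} the number of scales that matter is of the order $\Lambda$.

\begin{thm}\label{thm:key}
Let $\alpha:=\beta/64$. For every measurable set $G\subset D$,
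\[
\int_G|\nabla u||\nabla p|\dx\le C|G|^\alpha+C\bigl((1+\log L)\|\J'(\Omega)\|\bigr)^{1/4}.
\]
\end{thm}
\begin{proof}
By \eqref{apriori} we may assume that $\Lambda\epsilon\le1$ and $0<\delta:=|G|^{1/4}\le\frac14$. For measures $m,m'\ge0$ write
\[
I_\rho(m,m'):=\iint_{|x-y|<\rho}\frac{dm(x)\,dm'(y)}{|x-y|}.
\]
Points at distance less than $\rho$ lie in equal or adjacent cubes of $\mathcal Q_\rho$. Lemma \ref{lem:scale} therefore gives $I_\rho(\nu,\nu)-I_{\rho/2}(\nu,\nu)\le C(\epsilon+\rho^{\beta/8})$. We add this over $N$ consecutive dyadic scales, starting at $4\delta$, and bound the remainder by Lemma \ref{lem:wiener}:
\[
I_{4\delta}(\nu,\nu)\le C\bigl(N\epsilon+\delta^{\beta/8}+2^{-cN/\Lambda}\bigr).
\]
Choosing $N:=\lceil\Lambda(\Lambda\epsilon)^{-1/2}\rceil$, or letting $N\to\infty$ if $\epsilon=0$, we obtain
\begin{equation}\label{Inu}
I_{4\delta}(\nu,\nu)\le C\bigl(\delta^{\beta/8}+(\Lambda\epsilon)^{1/2}\bigr).
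\end{equation}

Next cover $\R^3$ by balls $B_\delta(x_l)$ such that the balls $B^l:=B_{2\delta}(x_l)$ have bounded overlap, and put $\omega:=|\nu_u|+|\nu_p|$. Lemma \ref{lem:sign} b), the Cauchy--Schwarz inequality for the positive definite kernel $|x-y|^{-1}$, and \eqref{pot} give
\begin{align*}
\iint_{B^l\times B^l}\frac{d|\nu_u|\,d|\nu_p|}{|x-y|}&\le\iint_{B^l\times B^l}\frac{d\nu\,d\omega}{|x-y|}+C\delta^\beta\omega(B^l)\\
&\le C\Bigl(\iint_{B^l\times B^l}\frac{d\nu\,d\nu}{|x-y|}\Bigr)^{1/2}\omega(B^l)^{1/2}+C\delta^\beta\omega(B^l).
\end{align*}
Summing over $l$ and using \eqref{Inu}, we find
\begin{equation}\label{Iup}
I_\delta(|\nu_u|,|\nu_p|)\le CI_{4\delta}(\nu,\nu)^{1/2}+C\delta^\beta\le C\bigl(\delta^{\beta/16}+(\Lambda\epsilon)^{1/4}\bigr).
\end{equation}

Finally, for $v\in\{u,p\}$ the formula $\nabla v=-\nabla\Gamma*\nu_v$ and \eqref{pot} imply
\[
|\nabla v|\le\frac C\delta+a_v\quad\text{a.e.},\qquad\text{where }a_v(x):=\int_{B_{\delta/2}(x)}\frac{d|\nu_v|(y)}{|x-y|^2}.
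\]
Hence $|\nabla u||\nabla p|\le C\delta^{-1}(|\nabla u|+|\nabla p|)+a_ua_p$. Since $\int_{\R^3}|x-y|^{-2}|x-y'|^{-2}\dx=C|y-y'|^{-1}$, we conclude that
\[
\int_G|\nabla u||\nabla p|\dx\le C\delta^{-1}|G|^{1/2}+CI_\delta(|\nu_u|,|\nu_p|).
\]
The theorem follows from \eqref{Iup} and the choice of $\delta$.
\end{proof}

\subsection{Convergence to a stationary shape in three dimensions}
A capacitary measure is a Borel measure $\mu$ on $D$, with values in $[0,\infty]$, that vanishes on sets of zero capacity. The space $X_\mu:=H^1_0(D)\cap L^2(\mu)$ is a Hilbert space with the inner product
\[
(v,\eta)_\mu:=\int_D\nabla v\cdot\nabla\eta\dx+\int_Dv\eta\,d\mu,
\]
see \cite{BD91}. For $F\in H^{-1}(D)$ we define $R_\mu F\in X_\mu$ by $(R_\mu F,\eta)_\mu=\langle F,\eta\rangle$ for all $\eta\in X_\mu$.

\begin{thm}[Dal Maso \& Mosco \cite{DM87}, see also \cite{DG94}]\label{thm:DM}
For every sequence of open sets $\Omega^k\subset D$ there are a subsequence and a capacitary measure $\mu$ such that $R_{\Omega^k}F\rightharpoonup R_\mu F$ weakly in $H^1_0(D)$ for all $F\in H^{-1}(D)$.
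\end{thm}

\begin{defn}
A relaxed shape is a pair $(E,\mu)$ of a Borel set $E\subset D$ and a capacitary measure $\mu$ such that all elements of $X_\mu$ vanish a.e.\ outside $E$. Its state $u\in X_\mu\cap L^\infty(D)$ and its adjoint state $p\in X_\mu$ are defined by
\begin{equation}\label{relaxed}
u=R_\mu(f-g(u)),\qquad p=R_\mu(j_u(\cdot,u)-g'(u)p).
\end{equation}
We define $\J(E,\mu)$ and $\J'(E,\mu)$ by \eqref{cost} and \eqref{der} with $E$ in place of $\Omega$. The relaxed shape is stationary if
\[
\J'(E,\mu)=0\qquad\text{and}\qquad up=0\quad\mu\text{-a.e.}
\]
\end{defn}

The first condition corresponds to transporting $E$ and $\mu$ by $\id+tV$. The second corresponds to replacing $\mu$ by $(1+t\phi)\mu$, and is among the necessary conditions that Buttazzo and Dal Maso \cite{BD91} derived for relaxed minimisers. A Borel set $\Omega$ is represented by $E=\Omega$ and the measure with $\mu(B)=0$ if $B\setminus\Omega$ has zero capacity and $\mu(B)=\infty$ otherwise. In that case the second condition is automatic, and stationarity has its previous meaning.

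We now come to the main result.

\begin{thm}\label{thm:3d}
Assume \eqref{ass3} and consider any subsequence of the iterates of Algorithm \ref{alg} that satisfies \eqref{cerami}. Such subsequences exist by Theorem \ref{thm:cerami}.
\begin{enumerate}
\item[a)] There are a further subsequence and a stationary relaxed shape $(E,\mu)$, with state $u$ and adjoint state $p$, such that
\begin{gather*}
R_{\Omega^k}F\rightharpoonup R_\mu F\ \text{ for all }F\in H^{-1}(D),\qquad u_k\rightharpoonup u,\qquad p_k\rightharpoonup p\qquad\text{in }H^1_0(D),\\
\nabla u_k\otimes\nabla p_k\to\nabla u\otimes\nabla p,\qquad j_0\chi_{\Omega^k}\to j_0\chi_E\qquad\text{in }L^1(D),
\end{gather*}
and $\J(\Omega^k)\to\J(E,\mu)$.
\item[b)] Suppose in addition that $f>g(0)$ a.e.\ in $D$ and that $j_u(x,s)\ne0$ for all $x\in D$, $s>0$. Then this subsequence $\gamma$-converges to a Borel set $\Omega^*$ that coincides with $E$ up to a null set. The functions $u_k$ and $p_k$ converge strongly in $H^1_0(D)$ to the state and the adjoint state of $\Omega^*$, and
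\[
\J(\Omega^k)\to\J(\Omega^*),\qquad\J'(\Omega^*)=0.
\]
\end{enumerate}
\end{thm}
\begin{proof}
a) Choose a subsequence as in Theorem \ref{thm:DM} such that also $\chi_{\Omega^k}\rightharpoonup\theta$ weakly$^*$, and $u_k\to u$, $p_k\to p$ weakly in $H^1_0(D)$ and strongly in $L^2(D)$. By \eqref{apriori} and \eqref{ass3} the functions $f-g(u_k)$ and $j_u(\cdot,u_k)-g'(u_k)p_k$ converge in $L^2(D)$, which gives \eqref{relaxed}. For $F\in L^2(D)$, passing to the limit in $(1-\chi_{\Omega^k})R_{\Omega^k}F=0$ yields $(1-\theta)R_\mu F=0$. The functions $R_\mu F$ with $F\in L^2(D)$ are dense in $X_\mu$, since their orthogonal complement is trivial. With $E:=\{\theta=1\}$, the pair $(E,\mu)$ is therefore a relaxed shape.

We claim that $(\nabla u_k)$ is relatively compact in $L^1(D)$. Given $\delta>0$, split $\nabla\Gamma$ into a bounded Lipschitz kernel and a kernel of $L^1$-norm at most $\delta$. By \eqref{pot}, $\nabla u_k=-\nabla\Gamma*\nu_{u_k}$ is then the sum of a sequence bounded in $W^{1,\infty}$ and a sequence of $L^1$-norm at most $C\delta$. This proves the claim, and the same applies to $(\nabla p_k)$. Hence $\nabla u_k\otimes\nabla p_k\to\nabla u\otimes\nabla p$ in measure. By Theorem \ref{thm:key} and \eqref{cerami} this sequence is uniformly integrable, and by Vitali's theorem it converges in $L^1(D)$.

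It follows that $T_k\to T$ and $b_k\to b$ in $L^1(D)$, with $T,b$ formed from $u,p$. Lemma \ref{lem:const} now gives $\J'(E,\mu)=0$ and the convergence of $j_0\chi_{\Omega^k}$, and \eqref{cost} gives $\J(\Omega^k)\to\J(E,\mu)$.

Let $\phi\in C_c^\infty(D)$ and test the equation for $u_k$ with $\phi p_k$. As $\nabla u_k\cdot\nabla p_k$ converges in $L^1(D)$, we obtain in the limit
\[
\int_D\nabla u\cdot\nabla(\phi p)\dx=\int_D(f-g(u))\phi p\dx.
\]
By \eqref{relaxed} the right hand side equals $(u,\phi p)_\mu$, so that $\int_D\phi\,up\,d\mu=0$. Since $up\in L^1(\mu)$ and $\phi$ is arbitrary, $up=0$ $\mu$-a.e.

b) We use the following form of the strong maximum principle, cf.\ \cite{DG94}. Let $0\le a\in L^\infty(D)$ and $0\le F\in L^2(D)$, and suppose that all elements of $X_\mu$ vanish a.e.\ on $\{F=0\}$. Let $v\in X_\mu$ solve
\[
[v,\eta]:=(v,\eta)_\mu+\int_Dav\eta\dx=\int_DF\eta\dx\qquad\text{for all }\eta\in X_\mu.
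\]
Then $v\ge0$, and all elements of $X_\mu$ vanish q.e.\ on $\{v=0\}$.

Indeed, testing with negative parts shows that nonnegative right hand sides have nonnegative solutions. Let $Z$ be the closed subspace of those elements of $X_\mu$ that vanish q.e.\ on $\{v=0\}$, and let $\eta$ be orthogonal to $Z$ with respect to $[\cdot,\cdot]$. The solution $w$ with right hand side $F\operatorname{sgn}\eta$ satisfies $|w|\le v$ and so lies in $Z$. Hence $\int_DF|\eta|\dx=[w,\eta]=0$. Thus $\eta=0$, which proves $Z=X_\mu$.

We first apply this to $v=u$, with $F=f-g(0)$ and $a=\int_0^1g'(su)\,ds$. We find that $u\ge0$ and that all elements of $X_\mu$ vanish q.e.\ on $\{u=0\}$. Next, $j_u$ has a constant sign $\sigma$ on the connected set $D\times(0,\infty)$. Thus $F=\sigma j_u(\cdot,u)$ is nonnegative and vanishes only where $u$ does, and the principle applies to $v=\sigma p$ with $a=g'(u)$. Consequently $\{u=0\}$ and $\{p=0\}$ agree up to a set of zero capacity.

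Since $up=0$ $\mu$-a.e., the set $A:=\{u>0\}$ has $\mu(A)=0$. Every element of $H^1_0(A)$ then vanishes $\mu$-a.e., and we have seen that $X_\mu\subset H^1_0(A)$. Hence $X_\mu=H^1_0(A)$ and $R_\mu=R_A$. Moreover,
\[
\|\nabla R_{\Omega^k}F\|_{L^2}^2=\langle F,R_{\Omega^k}F\rangle\to\langle F,R_AF\rangle=\|\nabla R_AF\|_{L^2}^2\qquad\text{for all }F\in H^{-1}(D).
\]
So $\Omega^k$ $\gamma$-converges to $A$, and $u_k,p_k$ converge strongly. After adding a null set to $E$ we have $A\subset E$. By part a), the set $\Omega^*$ of Lemma \ref{lem:null} has all the required properties.
\end{proof}

Part a) applies to tracking functionals $j=\frac12(u-u_d)^2+h(x)$ with $u_d,h\in C^2(\bar D)$. For these it confines $\mu$ to the set $\{up=0\}$, but we do not exclude relaxation on that set. Part b) applies, for example, to the compliance functionals $j=\pm fu+h(x)$ with $g=0$ and $0<f\in C^2(\bar D)$. An additional term $|\nabla u-z_d|^2$ can be included if $f\in C^2(\bar D)$ and $z_d\in C^3(\bar D,\R^3)$. By \eqref{state} it has the same integral over $\Omega$ as $(f-g(u))u+2u\Div z_d+|z_d|^2$, and Theorem \ref{thm:3d} applies to the integrand rewritten in this way and cut off for large $|u|$. General dependence of $j$ on $\nabla u$ in three dimensions, and convergence of the whole sequence of iterates, remain open.

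\begin{thebibliography}{DHH26}

\bibitem[ACP05]{ACP05} G.~Alberti, M.~Cs\"ornyei and D.~Preiss. Structure of null sets in the plane and applications. In \emph{European Congress of Mathematics}, 3--22. EMS, 2005.

\bibitem[All86]{All86} W.~K. Allard. An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled. \emph{Proc. Sympos. Pure Math.}, 44:1--28, 1986.

\bibitem[BD91]{BD91} G.~Buttazzo and G.~Dal Maso. Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions. \emph{Appl. Math. Optim.}, 23:17--49, 1991.

\bibitem[CDM11]{CDM11} S.~Conti, G.~Dolzmann and S.~M\"uller. The div-curl lemma for sequences whose divergence and curl are compact in $W^{-1,1}$. \emph{C. R. Math. Acad. Sci. Paris}, 349:175--178, 2011.

\bibitem[Cer78]{Cer78} G.~Cerami. Un criterio di esistenza per i punti critici su variet\`a illimitate. \emph{Istit. Lombardo Accad. Sci. Lett. Rend. A}, 112:332--336, 1978.

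\bibitem[CM82]{CM82} D.~Cioranescu and F.~Murat. Un terme \'etrange venu d'ailleurs. In \emph{Nonlinear partial differential equations and their applications, Coll\`ege de France Seminar II}, 98--138. Pitman, 1982.

\bibitem[DG94]{DG94} G.~Dal Maso and A.~Garroni. New results on the asymptotic behavior of Dirichlet problems in perforated domains. \emph{Math. Models Methods Appl. Sci.}, 4:373--407, 1994.

\bibitem[DHH25]{DHH25} K.~Deckelnick, P.~J. Herbert and M.~Hinze. Convergence of a steepest descent algorithm in shape optimisation using $W^{1,\infty}$ functions. arXiv:2310.15078.

\bibitem[DHH26]{DHH26} K.~Deckelnick, P.~J. Herbert and M.~Hinze. Global convergence of $W^{1,\infty}$-steepest descent for PDE constrained shape optimisation with semilinear elliptic equations in function space. arXiv:2603.02812, 2026.

\bibitem[DM87]{DM87} G.~Dal Maso and U.~Mosco. Wiener's criterion and $\Gamma$-convergence. \emph{Appl. Math. Optim.}, 15:15--63, 1987.

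\bibitem[EG92]{EG92} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem[GJ20]{GJ20} N.~Gozlan and N.~Juillet. On a mixture of Brenier and Strassen theorems. \emph{Proc. Lond. Math. Soc.}, 120:434--463, 2020.

\bibitem[HP18]{HP18} A.~Henrot and M.~Pierre. \emph{Shape Variation and Optimization}. EMS, 2018.

\bibitem[KW23]{KW23} D.~Kriventsov and G.~S. Weiss. Rectifiability, finite Hausdorff measure, and compactness for non-minimizing Bernoulli free boundaries. arXiv:2306.10131, 2023.

\bibitem[Ser20]{Ser20} S.~Serfaty. Mean field limit for Coulomb-type flows. \emph{Duke Math. J.}, 169:2887--2935, 2020.

\bibitem[\v{S}ve93]{Sve93} V.~\v{S}ver\'ak. On optimal shape design. \emph{J. Math. Pures Appl.}, 72:537--551, 1993.

\end{thebibliography}
\end{document}
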